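# A Minimax Theorem and Approximate Cone Saddle Points for Lipschitz Invex Functions with a Weakly Compact Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study saddle-point problems whose objective is invex in the first variable, with a kernel that does not depend on the second variable. The domain is a closed subset of a Banach space, the kernel is bounded and tangent to it, and the functions have a common Lipschitz constant. We prove that the duality gap against finitely supported mixed strategies is at most twice this constant times the measure of weak noncompactness of the range of the kernel. In reflexive spaces the gap therefore vanishes, although no weak semicontinuity is assumed. Section 1 gives the background, and Section 2 fixes terminology. In Section 3, we prove the minimax theorem and derive approximate cone saddle-points for kernels with relatively weakly compact range. We also show that Lipschitz quotients of reflexive spaces are reflexive. In Section 4, we show that the constant is optimal and that the main assumptions cannot be omitted.

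2020 Mathematics Subject Classification: Primary: 49J35, 90C29; Secondary: 46B10, 46B80.
Keywords: Cone saddle-points, cone invexity, minimax theorems, weak compactness, Lipschitz quotients.

## 1 Introduction

Cone saddle-points are usually obtained from fixed point or minimax theorems under convexity and compactness; see [18]. Kazmi and Khan [14] approached them through variational inequalities. Kimura [15] corrected that approach and carried it to normed spaces. He replaced convexity by cone invexity with respect to one kernel $\eta$, common to all values of the second variable. His theorem needs a compact second set, coercivity with respect to a norm compact set, and an agreement condition on efficient replies.

For continuous convex functions, weak compactness is enough. They are weakly lower semicontinuous, so Fan's theorem [12] applies; see [17] for refinements and converses. Invex functions need not be weakly lower semicontinuous, and may fail to attain their infima on closed bounded sets in Hilbert space. The theorem of the alternative of Weir and Mond [22] concerns finitely many pre-invex functions. Recent results on gradient dominated and invex minimax problems [7, 19] are set in Euclidean spaces.

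We show that weak compactness nevertheless suffices. Let the functions $f(\cdot,y)$, $y\in E$, be $L$-Lipschitz on a closed set $K$ and invex with respect to a common bounded tangent kernel $\eta$. Theorem 3.3 states that

$$\inf_{x\in K}\sup_{y\in E}f(x,y)\le \sup_{\mu}\inf_{x\in K}\sum_y\mu(y)f(x,y)+2L\,\omega\big(\eta(K\times K)\big).$$

Here $\mu$ runs over the finitely supported probabilities on an arbitrary set $E$, and $\omega$ is the measure of weak noncompactness. The set $K$ need not be convex or weakly closed, $\eta$ need not be continuous, and $f$ need not be differentiable.

When the last term vanishes, we obtain approximate cone saddle-points in mixed strategies, and in pure strategies under generalized concavity in $y$. Exact ones need not exist, so these results do not formally contain the theorem of [15].

The proof applies weak compactness to the velocities of descent motions in $K$. The same argument shows that reflexivity passes to Lipschitz quotients. The closest results we know are those of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1] for superreflexive spaces and for Asplund spaces.

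## 2 Preliminary and terminology

Let $X$ be a real Banach space with closed unit ball $B_X$, let $K\subset X$ be nonempty and closed, and let $E$ be a nonempty set. Let $Z\ne\{0\}$ be a normed space with a solid pointed convex cone $C$, and fix $c\in\operatorname{int}C$. We write

$$C^*_c:=\{z^*\in Z^*: z^*\ge0\text{ on }C,\ z^*(c)=1\}.$$

This set is nonempty by separation. It is bounded because $c$ is an interior point.

**Definition 2.1.** Let $F:K\times E\to Z$ and $\varepsilon>0$. Put

$$T_\varepsilon(x):=\{y\in E: F(x,v)-F(x,y)-\varepsilon c\notin C\text{ for all }v\in E\}.$$

A pair $(x_0,y_0)$ is an *$\varepsilon$-$C$-saddle-point* of $F$ if $y_0\in T_\varepsilon(x_0)$ and

$$F(x_0,y_0)-F(x,y_0)-\varepsilon c\notin C\quad\text{for all }x\in K.$$

A vector $h$ is *tangent* to $K$ at $x$ if there are $t_j\downarrow0$ and $h_j\to h$ with $x+t_jh_j\in K$. For such $h$ and $f:K\to\mathbb R$, set

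$$D^+f(x;h):=\limsup_{t\downarrow0,\ h'\to h,\ x+th'\in K}\frac{f(x+th')-f(x)}{t}.$$

**Definition 2.2.** A map $\eta:K\times K\to X$ is a *tangent kernel* if $\eta(u,x)$ is tangent to $K$ at $x$ for all $u,x\in K$. A function $f:K\to\mathbb R$ is *invex* with respect to $\eta$ if

$$D^+f(x;\eta(u,x))\le f(u)-f(x)\quad\text{for all }u,x\in K.$$

A map $G:K\to Z$ is *$C$-invex* with respect to $\eta$ if $z^*\circ G$ is invex for every $z^*\in C_c^*$.

**Remark 1.** For tangent kernels, this covers the Fréchet differentiable $C$-invex maps of [6, 15], which are defined by

$$G(u)-G(x)-G'(x)\eta(u,x)\in C.$$

It also covers Lipschitz pre-invex functions [22], for which $x+t\eta(u,x)\in K$ and

$$f(x+t\eta(u,x))\le(1-t)f(x)+tf(u)\qquad(0\le t\le1).$$

Tangency is needed for invexity to restrict the values on $K$. For instance, on $[0,1]\times\{0\}$, every function $g(x_1)+x_2$ with $g$ smooth and $|g|\le1$ satisfies the classical invexity inequality with $\eta=(0,-2)$.

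**Definition 2.3.** ([9].) The *measure of weak noncompactness* of a bounded set $S\subset X$ is

$$\omega(S):=\inf\{\gamma>0: S\subset W+\gamma B_X\text{ for some weakly compact convex }W\}.$$

By Krein's theorem, $\omega$ vanishes on relatively weakly compact sets. In particular, it vanishes on all bounded subsets of a reflexive space.

Besides Ekeland's principle [11], we use the following classical results.

**Lemma 2.4.**

(i) ([8].) *Every weakly compact subset of a Banach space is a bounded subset of a reflexive Banach space that is continuously embedded in the given space.*

(ii) ([20]; see also [10].) *Every reflexive space has an equivalent norm whose square is Fréchet differentiable everywhere. Each nonempty closed bounded convex subset of a reflexive space is the closed convex hull of its strongly exposed points.*

(iii) ([13].) *If a closed bounded convex set in a Banach space is not weakly compact, then it contains a sequence $(a_n)$ such that, for some $\theta>0$ and all $n$,*

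$$\operatorname{dist}\big(\operatorname{conv}\{a_m:m\le n\},\operatorname{conv}\{a_m:m>n\}\big)\ge\theta .$$

**Remark 2.** In case (iii), put $d_n(x):=\operatorname{dist}(x,\operatorname{conv}\{a_m:m\ge n\})$. These functions are convex and $1$-Lipschitz, and they increase with $n$. Moreover,

$$d_n(a_N)=0\quad(n\le N),\qquad \sup_n d_n(x)\ge\theta/2\quad\text{for every }x. \tag{1}$$

Indeed, if $d_1(x)<\theta/2$, then $x$ is within $\theta/2$ of $\operatorname{conv}\{a_m:m\le n\}$ for some $n$, and so $d_{n+1}(x)\ge\theta/2$.

## 3 Minimax theorem and existence of approximate cone saddle-points

The following proposition passes from descent for finitely many functions to a bound for the whole family.

**Proposition 3.1.** *Let $\mathcal F$ be a nonempty family of $L$-Lipschitz functions on $K$. Let $W\subset X$ be weakly compact and convex, and let $\gamma\ge0$. Assume the following condition.*

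(H) *For every $x\in K$ and every finite $A\subset\mathcal F$, there are arbitrarily small $r>0$ for which some $x'\in K$ satisfies*

$$x'-x\in r(W+\gamma B_X),\qquad e^rf(x')\le f(x)\quad\text{for all }f\in A.$$

*Then $\inf_{x\in K}\sup_{f\in\mathcal F}f(x)\le2L\gamma$.*

*Proof.* Choose $D>0$ with $W+\gamma B_X\subset DB_X$, and put $\Phi:=\sup_{f\in\mathcal F}f$. Condition (H) gives $(1-e^{-r})f(x)\le LDr$ for arbitrarily small $r$. Thus $\Phi\le LD$, and $\Phi$ is $L$-Lipschitz. We may assume that $m:=\inf_K\Phi>0$. Fix $\delta\in(0,1)$.

For finite $A\subset\mathcal F$, order $[0,\infty)\times K$ by writing $(s,x)\preceq_A(s',x')$ when

$$s\le s',\qquad \|x'-x\|\le D(s'-s),\qquad e^{s'}f(x')\le e^sf(x)\quad(f\in A).$$

This order is unchanged when the same number is added to $s$ and $s'$.

Every nonempty closed set $P\subset[0,r]\times K$ has a maximal element. Indeed, a chain in $P$ is a Cauchy net, and its limit belongs to $P$ and is an upper bound. Hence Zorn's lemma applies.

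Give $\hat X:=X\times\mathbb R$ the maximum norm, and put

$$\hat x:=(x,\Phi(x)),\qquad \hat W:=W\times[-LD,LD],\qquad U_\varepsilon:=(\gamma+\varepsilon)B_X\times[-\varepsilon,\varepsilon].$$

Define the sets of mean velocities

$$V_A(x,r):=\{(\hat x'-\hat x)/r:\ (0,x)\preceq_A(r,x')\}.$$

They decrease as $A$ increases. Call a closed convex set $Q\subset\hat W$ *sufficient* if

$$V_A(x,r)\cap(Q+U_\varepsilon)\ne\emptyset$$

for all $x\in K$, all $r\in(0,\delta]$, all finite $A$ and all $\varepsilon>0$. We shall prove that

(a) $\hat W$ is sufficient,

(b) the intersection of a nonempty chain of sufficient sets is sufficient,

and then examine a minimal sufficient set.

*Proof of (a).* Fix $x$, $r$ and $A$. The set

$$\{(s,x'): s\le r,\ (0,x)\preceq_A(s,x'),\ x'-x\in s(W+\gamma B_X)\}$$

is closed and contains $(0,x)$. Let $(s,x')$ be a maximal element. If $s<r$, then (H) at $x'$ and the convexity of $W+\gamma B_X$ produce a larger element. Hence $s=r$. Since $|\Phi(x')-\Phi(x)|\le LDr$, this proves (a).

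*Proof of (b).* By Lemma 2.4, there is a reflexive space $R\subset\hat X$ in which $\hat W$ is bounded, and whose norm $|\cdot|$ has a Fréchet differentiable square. After scaling, $|\cdot|\ge\|\cdot\|$ on $R$. Closed convex subsets of $\hat W$ are weakly compact in $R$.

Let $(Q_i)$ be a chain of sufficient sets, with intersection $Q$. By weak compactness, $Q\neq\emptyset$ and

$$\inf_i\max_{Q_i}p=\max_Qp\quad\text{for all }p\in R^*. \tag{2}$$

Fix $x,r,A$ and $\varepsilon$. Let $P$ consist of the pairs $(s,x')$ such that $s\le r$, $(0,x)\preceq_A(s,x')$ and

$$\hat x'-\hat x\in s(Q+U_\varepsilon)+\sqrt{\varepsilon s}\,B_R .$$

The set on the right is closed in $\hat X$, being the sum of a weakly compact set and a closed convex set. It depends continuously on $s$ in the Hausdorff distance. Thus $P$ is closed, and it contains $(0,x)$.

Let $(s,x')$ be maximal in $P$, and suppose that $s<r$. Write

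$$\hat x'-\hat x=sb+z,\qquad b\in Q+U_\varepsilon,\quad z\in R,\quad |z|^2\le\varepsilon s.$$

Let $p\in R^*$ be the derivative of $|\cdot|^2$ at $z$, and let $q$ maximize $p$ on $Q$. By (2), there is $i$ with $\max_{Q_i}p\le p(q)+\varepsilon/2$. By Fréchet differentiability, there is $t\in(0,r-s]$ such that

$$|z+th|^2\le|z|^2+tp(h)+\varepsilon t/2\quad\text{for all }h\in\hat W-\hat W.$$

Since $Q_i$ is sufficient, there is $x''$ with $(0,x')\preceq_A(t,x'')$ and

$$\hat x''-\hat x'=t(v+g),\qquad v\in Q_i,\quad g\in U_\varepsilon.$$

Therefore

$$\hat x''-\hat x=\big[sb+t(q+g)\big]+\big[z+t(v-q)\big].$$

The first bracket lies in $(s+t)(Q+U_\varepsilon)$. The second satisfies

$$|z+t(v-q)|^2\le\varepsilon s+tp(v-q)+\varepsilon t/2\le\varepsilon(s+t).$$

So $(s+t,x'')$ is a larger element of $P$, which is a contradiction.

Hence $s=r$, and $V_A(x,r)$ meets $Q+U_{\varepsilon+\sqrt{\varepsilon/r}}$. As $\varepsilon$ is arbitrary, (b) follows.

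*Conclusion.* By (a), (b) and Zorn's lemma, there is a minimal sufficient set $Q$. The last coordinate has a nonnegative maximum on $Q$. Otherwise, sufficiency with $r=\delta$ would allow us to decrease $\Phi$ by a fixed positive amount from every point, although $\Phi$ is bounded below.

By Lemma 2.4 (ii), applied in $R$, the set $Q$ has a strongly exposed point $v$ whose last coordinate exceeds $-\delta$. Hence there are $p\in R^*$ and $\beta\in\mathbb R$ such that the slice

$$S:=\{q\in Q:p(q)>\beta\}$$

contains $v$ and has diameter at most $\delta$. The convex set $Q\setminus S$ is weakly compact in $R$, so it is closed in $\hat X$. By minimality it is not sufficient. Thus there are $x\in K$, $r\in(0,\delta]$, a finite set $A_0$ and $\varepsilon\in(0,\delta]$ with

$$V_{A_0}(x,r)\cap\big((Q\setminus S)+U_\varepsilon\big)=\emptyset .$$

For every finite $A\supset A_0$, the set $V_A(x,r)\subset V_{A_0}(x,r)$ meets $Q+U_\varepsilon$. It must therefore meet $S+U_\varepsilon$. So there is $x_A\in K$ with

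$$(0,x)\preceq_A(r,x_A),\qquad (\hat x_A-\hat x)/r\in v+U_{2\delta}.$$

It follows that

$$\|x_A-x_{A_0}\|\le(2\gamma+4\delta)r,\qquad \Phi(x_{A_0})\ge\Phi(x)-3\delta r. \tag{3}$$

Given any $f\in\mathcal F$, take $A=A_0\cup\{f\}$. The first inequality in (3) gives

$$f(x_{A_0})\le f(x_A)+L(2\gamma+4\delta)r\le e^{-r}\Phi(x)+L(2\gamma+4\delta)r.$$

Take the supremum over $f$ and use the second inequality in (3). We obtain

$$(1-\delta)m\le\frac{1-e^{-r}}{r}\,\Phi(x)\le2L\gamma+(4L+3)\delta.$$

Letting $\delta\to0$ gives $m\le2L\gamma$. □

**Remark 3.** The proof adapts three known devices. The maximal elements are an instance of the ordering principle of Brézis and Browder [4]. The choice of $p$ in (b) is a form of proximal aiming [5]. Removing a small piece of a minimal weakly compact convex set follows the proof of the Ryll-Nardzewski theorem by Namioka and Asplund [16].

For $f:K\times E\to\mathbb R$, put

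$$v^+(f):=\inf_{x\in K}\sup_{y\in E}f(x,y),\qquad v^{\rm mix}(f):=\sup_\mu\inf_{x\in K}\sum_y\mu(y)f(x,y),$$

where $\mu$ runs over the finitely supported probabilities on $E$. Always $v^{\rm mix}(f)\le v^+(f)$.

The next lemma treats finitely many functions. For pre-invex functions it is essentially the theorem of the alternative in [22]. Our proof uses Blackwell's quadratic potential [2].

**Lemma 3.2.** *Let every $f(\cdot,y)$ be Lipschitz and invex with respect to the same bounded tangent kernel $\eta$. If $a>v^{\rm mix}(f)$ and $A\subset E$ is finite, then some $u\in K$ satisfies $f(u,y)<a$ for all $y\in A$.*

*Proof.* Take $b$ with $v^{\rm mix}(f)<b<a$, and put

$$\lambda_y(x):=\max\{f(x,y)-b,0\},\qquad \psi(x):=\sum_{y\in A}\lambda_y(x)^2.$$

It suffices to prove that $\inf\psi=0$. Let $\|\eta\|\le D$ and $\varepsilon>0$. Ekeland's principle gives $x\in K$ with $\psi(x')\ge\psi(x)-\varepsilon\|x'-x\|$ for all $x'\in K$.

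Suppose that $\psi(x)>0$. Since $b>v^{\rm mix}(f)$, there is $u\in K$ with $\sum_{y\in A}\lambda_y(x)(f(u,y)-b)<0$. By invexity,

$$-\varepsilon D\le D^+\psi(x;\eta(u,x))\le2\sum_{y\in A}\lambda_y(x)\big(f(u,y)-f(x,y)\big)\le-2\psi(x).$$

In all cases $\psi(x)\le\varepsilon D/2$. □

**Theorem 3.3.** *Let $K$ be a nonempty closed subset of a Banach space, $E$ a nonempty set and $\eta$ a bounded tangent kernel on $K$. Assume that $f(\cdot,y)$ is $L$-Lipschitz and invex with respect to $\eta$ for each $y\in E$. Then*

$$v^{\rm mix}(f)\le v^+(f)\le v^{\rm mix}(f)+2L\,\omega\big(\eta(K\times K)\big).$$

*In particular, $v^+(f)=v^{\rm mix}(f)$ if $\eta$ has relatively weakly compact range.*

*Proof.* We may assume that $v^{\rm mix}(f)<\infty$. Let $a>v^{\rm mix}(f)$ and $\gamma>\omega(\eta(K\times K))$. Choose $\gamma'<\gamma$ and a weakly compact convex set $W$ with $\eta(K\times K)\subset W+\gamma'B_X$. We verify (H) for

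$$\mathcal F:=\{f(\cdot,y)-a:y\in E\}.$$

Let $x\in K$ and let $A\subset\mathcal F$ be finite. By Lemma 3.2, there is $u\in K$ with $g(u)<0$ for all $g\in A$. Take $t_j\downarrow0$ and $h_j\to\eta(u,x)$ with $x_j:=x+t_jh_j\in K$. For $g\in A$,

$$\limsup_j\frac{e^{t_j}g(x_j)-g(x)}{t_j}\le g(x)+D^+g(x;\eta(u,x))\le g(u)<0.$$

Also $h_j\in W+\gamma B_X$ for large $j$. Thus (H) holds, and Proposition 3.1 gives $v^+(f)\le a+2L\gamma$. The assertion follows by decreasing $a$ and $\gamma$. □

We now return to maps $F:K\times E\to Z$, under the following assumption.

(A) There is a tangent kernel $\eta$ on $K$ with relatively weakly compact range such that the maps $F(\cdot,y)$, $y\in E$, are $C$-invex with respect to $\eta$ and have a common Lipschitz constant.

The condition on the range holds if $X$ is reflexive and $\eta$ is bounded. It also holds if $K$ is relatively weakly compact and $x+\eta(u,x)\in K$ for all $u,x\in K$.

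**Theorem 3.4.** *Assume* (A), *and let $F(\bar x,E)$ be bounded for some $\bar x\in K$. Then, for every $\varepsilon>0$, there are $x_0\in K$, points $y_1,\dots,y_k\in T_\varepsilon(x_0)$ and weights $\lambda_i\ge0$ with sum $1$ such that*

$$\sum_{i=1}^k\lambda_i\big(F(x_0,y_i)-F(x,y_i)\big)-\varepsilon c\notin C\quad\text{for all }x\in K. \tag{4}$$

*Assume in addition one of the following conditions.*

(i) *$F$ is $C$-concavelike in $y$: for $y_1,y_2\in E$ and $t\in[0,1]$, there is $y\in E$ with*

$$F(x,y)-tF(x,y_1)-(1-t)F(x,y_2)\in C\quad\text{for all }x\in K.$$

(ii) *$E$ is a closed subset of a Banach space, and $(y,x)\mapsto-F(x,y)$ satisfies* (A) *with the roles of $K$ and $E$ exchanged.*

*Then, for every $z^*\in C_c^*$,*

$$\inf_{x\in K}\sup_{y\in E}z^*F(x,y)=\sup_{y\in E}\inf_{x\in K}z^*F(x,y), \tag{5}$$

*and $F$ has an $\varepsilon$-$C$-saddle-point for every $\varepsilon>0$.*

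*Proof.* Fix $z^*\in C_c^*$ and put $f:=z^*\circ F$. Let $L$ be a common Lipschitz constant of the functions $f(\cdot,y)$, and let $\|\eta\|\le D$. Invexity gives

$$|f(u,y)-f(x,y)|\le LD\quad\text{for all }u,x\in K,\ y\in E. \tag{6}$$

So $\Phi:=\sup_yf(\cdot,y)$ is bounded. By Theorem 3.3, $v^+(f)=v^{\rm mix}(f)$, and this value is finite.

Let $\theta\in(0,1)$. There are $x_0\in K$ and a finitely supported probability $\mu$ with

$$\Phi(x_0)-\sum_y\mu(y)f(x,y)<\theta^2\quad\text{for all }x\in K.$$

Taking $x=x_0$ shows that the points $y$ with $\Phi(x_0)-f(x_0,y)\ge\theta$ have total weight less than $\theta$. Discard them, call the remaining points $y_i$, and normalize their weights to obtain $\lambda_i$. By (6),

$$\sum_i\lambda_i\big(f(x_0,y_i)-f(x,y_i)\big)\le\frac{\theta^2+\theta LD}{1-\theta}.$$

Choose $\theta<\varepsilon$ so small that the right side is less than $\varepsilon$. Since $z^*\ge0$ on $C$ and $z^*(c)=1$, we get $y_i\in T_\varepsilon(x_0)$ and (4).

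Under (i), induction shows that each finite mixture of the functions $f(\cdot,y)$ is majorized by a single one of them. Thus $v^{\rm mix}(f)\le\sup_y\inf_xf(x,y)$.

Under (ii), Theorem 3.3 applied to $-f$ in the variable $y$ gives

$$\sup_y\inf_xf(x,y)=\inf_\nu\sup_y\sum_x\nu(x)f(x,y)\ge v^{\rm mix}(f),$$

where $\nu$ runs over the finitely supported probabilities on $K$.

In both cases (5) follows. Finally, choose $x_0$ and $y_0$ with $\sup_yf(x_0,y)-\inf_xf(x,y_0)<\varepsilon$. Applying $z^*$ shows that this pair satisfies Definition 2.1. □

Theorem 3.3 also yields an approximate finite intersection property for cone inequalities.

**Corollary 3.5.** *Assume* (A), *and let $z\in Z$. Suppose that every finite subsystem of*

$$F(x,y)\in z-C\qquad(y\in E)$$

*has a solution in $K$. Then, for every $\varepsilon>0$, some $x\in K$ satisfies $F(x,y)\in z+\varepsilon c-\operatorname{int}C$ for all $y\in E$.*

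*Proof.* Apply Theorem 3.3 to the functions $z^*(F(\cdot,y)-z)$, indexed by $C_c^*\times E$. They have a common Lipschitz constant, and their mixed value is at most $0$. Hence all of them are at most $\varepsilon/2$ at some point $x$. By separation, $z+\frac\varepsilon2c-F(x,y)\in\operatorname{cl}C$ for every $y$. Adding $\frac\varepsilon2c$ gives a point of $\operatorname{int}C$. □

**Corollary 3.6.** *Let $M$ be a nonempty closed subset of a reflexive space $X$, and let $q$ be a Lipschitz map from $M$ onto a Banach space $Y$. Suppose that, for some $\kappa>0$,*

$$q(x)+\kappa rB_Y\subset q\big(M\cap(x+rB_X)\big)\quad\text{for all }x\in M,\ r>0.$$

*Then $Y$ is reflexive. In particular, a Banach space that is a Lipschitz quotient of a reflexive space is reflexive.*

*Proof.* Suppose not. Apply Lemma 2.4 (iii) and Remark 2 to $B_Y$. Put $K:=q^{-1}(B_Y)$ and $f_n:=d_n\circ q$. Given $x\in K$, an integer $N$ and $r>0$, the point

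$$y':=e^{-r}q(x)+(1-e^{-r})a_N\in B_Y$$

is within $2r$ of $q(x)$. So $y'=q(x')$ for some $x'\in K$ with $\|x'-x\|\le2r/\kappa$. By convexity, $e^rf_n(x')\le f_n(x)$ for all $n\le N$.

Thus (H) holds with $W=(2/\kappa)B_X$ and $\gamma=0$. Proposition 3.1 now contradicts (1). □

## 4 Sharpness of the assumptions

Throughout this section, $Z=\mathbb R$, $C=[0,\infty)$ and $c=1$. In Theorem 4.1 and Examples 1–3 we use $E=\mathbb N$ and a uniformly bounded increasing sequence $f(\cdot,n)$. Condition (i) of Theorem 3.4 then holds automatically, and $v^{\rm mix}(f)=\sup_n\inf_xf(x,n)$. A positive duality gap excludes $\varepsilon$-$C$-saddle-points for small $\varepsilon$.

**Theorem 4.1.** *A Banach space $X$ is reflexive if and only if $v^+(f)=v^{\rm mix}(f)$ whenever the functions $f(\cdot,y)$ are defined on a nonempty closed subset of $X$, have a common Lipschitz constant, and are invex with respect to a common bounded tangent kernel.*

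*Proof.* For reflexive $X$, use Theorem 3.3. Otherwise, take $K=B_X$, $\eta(u,x)=u-x$ and $f(\cdot,n)=d_n$ as in Remark 2. By (1), $v^{\rm mix}(f)=0$ and $v^+(f)\ge\theta/2$. □

**Example 1.** *The constant $2$ in Theorem 3.3 is optimal.* We use a form of Wald's game [21]. Let $X$ be the space of convergent sequences with the supremum norm, and put

$$K:=\{x:0\le x_1\le x_2\le\cdots,\ \lim x_n=1\},\qquad f(x,n):=x_n,\qquad\eta(u,x):=u-x.$$

Then $L=1$, $v^+(f)=1$ and $v^{\rm mix}(f)=0$. Any two terms of a sequence in $K-K$ differ by at most $1$. Such a sequence is therefore within $1/2$ of a constant sequence with value in $[-1,1]$. Hence $\omega(K-K)\le1/2$, and the upper bound in Theorem 3.3 is attained.

**Example 2.** *The kernel must be independent of $y$.* Let $K$ be the unit ball of $\ell^2$, with standard basis $(e_m)$, and put

$$f(x,n):=\operatorname{dist}(x,\{\pm e_m:m\ge n\})=\Big(\|x\|^2+1-2\max_{m\ge n}|x_m|\Big)^{1/2}.$$

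Let $p_n(x)$ be a nearest point of this set, and put $\eta_n(u,x):=p_n(x)-x$. For $0\le t\le1$, the point $x+t\eta_n(u,x)$ lies in $K$ and

$$f(x+t\eta_n(u,x),n)\le(1-t)f(x,n).$$

Since $f\ge0$, each $f(\cdot,n)$ is pre-invex with respect to $\eta_n$. These functions are $1$-Lipschitz and $\|\eta_n\|\le2$. Nevertheless, $v^+(f)=1$ and $v^{\rm mix}(f)=0$.

**Example 3.** *The common Lipschitz bound cannot be replaced by a common Hölder bound of any exponent less than $1$.* The functions below are restrictions of continuous linear functionals to an unbounded closed subset of a nonseparable Hilbert space. The set is a multiscale embedding of a tree, in the spirit of [3].

Let $\Delta$ be the set of probability vectors in $\ell^1$. Let $\Lambda$ be the set of all $2$-Lipschitz paths $\pi:[0,T]\to\Delta$, $T\ge0$, with $\pi(0)=e_1$. For paths $\pi,\pi'$ of durations $T,T'$, let $\sigma$ be the largest time up to which they coincide. Put

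$$d(\pi,\pi'):=T+T'-2\sigma.$$

This tree metric is complete. Indeed, along a Cauchy sequence the durations converge to some $T$, and for each $s<T$ the restrictions to $[0,s]$ are eventually equal. The resulting Lipschitz path extends to $[0,T]$ and is the limit.

Write $[s]_k:=2^{-k}\lfloor2^ks\rfloor$, and let $\pi|s$ be the restriction of $\pi$ to $[0,s]$. Let $X:=\ell^2\oplus\ell^2(\mathbb N\times\Lambda)$, where the second summand has orthonormal basis $(e_{k,\pi})$. Define

$$J(\pi):=\Big(\pi(T),\ \sum_{k\ge1}\frac1k\int_0^Te_{k,\pi|[s]_k}\,ds\Big).$$

Then $\|J(\pi)-J(\pi')\|\le4d(\pi,\pi')$. Conversely,

$$\|J(\pi)-J(\pi')\|<2^{-k}/k\quad\Longrightarrow\quad d(\pi,\pi')<2^{2-k}. \tag{7}$$

To see this, suppose that $T-\sigma\ge2^{1-k}$, and let $s$ be the first multiple of $2^{-k}$ exceeding $\sigma$. Then $s+2^{-k}\le T$. The coordinate along $e_{k,\pi|s}$ equals $2^{-k}/k$ for $J(\pi)$ and $0$ for $J(\pi')$. The same argument applies to $T'-\sigma$, and (7) follows.

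By (7) and completeness, $J$ is injective and $K:=J(\Lambda)$ is closed. Let $f(x,n)$ be the sum of the first $n$ coordinates of the $\ell^2$-component of $x$. We have

$$|f(J(\pi),n)-f(J(\pi'),n)|\le\min\{1,2d(\pi,\pi')\}.$$

By (7), these functions have a common modulus of continuity on $K$ of order $t\log(1/t)$ as $t\to0$. Hence they satisfy a common Hölder bound for each exponent less than $1$.

Let $x=J(\pi)$ and $u\in K$ have $\ell^2$-components $a$ and $b$. Extend $\pi$ to a path $\pi_r$ of duration $T+r$ by setting $\pi_r(T+s):=a+s(b-a)$ for $0\le s\le r\le1$. By dominated convergence in $k$, the quotient $(J(\pi_r)-J(\pi))/r$ converges in norm, as $r\to0$, to

$$\eta(u,x):=\Big(b-a,\ \sum_{k\ge1}\frac1k\,e_{k,\pi|[T]_k}\Big).$$

Thus $\eta$ is a bounded tangent kernel. Writing $f'$ for the derivative in $x$, we have

$$f'(x,n)\,\eta(u,x)=f(u,n)-f(x,n)\quad\text{for every }n.$$

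So all these functions are invex with respect to $\eta$. However, $\sup_nf(x,n)=1$ on $K$, while $\inf_Kf(\cdot,n)=0$ for every $n$.

**Example 4.** *Exact saddle-points need not exist in Theorem 3.4, even for bounded $K$.* Let $\xi:[1,\infty)\to\ell^2$ satisfy $\xi(n)=e_n$ and be affine between consecutive integers. Then

$$\|\xi(s)-\xi(s')\|\ge\tfrac12\min\{1,|s-s'|\}.$$

Hence its image $K$ is closed and bounded, and $f(\xi(s)):=e^{-s}$ is Lipschitz on $K$. Let $\eta(u,\xi(s))$ be the right derivative of $\xi$ at $s$. Then

$$D^+f(x;\eta(u,x))=-f(x)\le f(u)-f(x).$$

With $E$ a single point, (A) and (i) hold, but $f$ has no minimum. In particular, no compact topology on $K$ makes $f$ lower semicontinuous. The assumptions of Theorem 3.4 therefore do not imply those of Fan's theorem for any choice of topology on $K$.
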